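# Local and Global Minimization of Prediction Error in Narrow Predictive Coding Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity analyses of Hierarchical Predictive Coding treat one level at a time, assuming that local minimization of prediction error takes care of the global error. We examine this assumption for deep hierarchies of tiny levels, with binary variables, no intermediate variables, and all parameters bounded away from 0 and 1. Suppose that each level hands down the marginal distributions of its predictions. Then revising the top hypothesis to minimize the error at the bottom is NP-complete, already with two hypothesis and two prediction variables per level. For some larger constant width, local minimization is hard as well: finding a state in which no single belief can lower the sum of the per-variable errors by more than $2^{-k}$ is CLS-complete. If levels hand down joint distributions instead, then for every fixed width both errors can be minimized to $k$ bits in polynomial time, and local minimization is globally optimal up to a factor linear in the depth.

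## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the cortex as a stack of generative models. Each predicts the hypotheses of the one below it and adjusts its beliefs to reduce the resulting error [20]. Kwisthout [15] formalized a level of this stack as a Bayesian network and its error as a relative entropy. He showed that lowering the error is intractable, and located the difficulty in the intermediate variables that connect hypotheses to predictions. He restricted attention to a single level, appealing to the assumption that local minimization also minimizes the global error [14].

This leaves a natural way out for the theory. The brain might use levels so small that everything within a level is trivial, and obtain its expressive power from depth. We ask whether such a hierarchy is tractable, and whether local minimization serves its purpose there.

The question exposes a choice that a single level hides. In [15] the prediction variables of one level are the hypothesis variables of the next, and hypothesis variables are sources of their network. Sources are independent, so a level that is a Bayesian network in its own right receives only the marginals of the prediction from above. We call this *factorized passing*. Alternatively, the levels can be glued into one network, so that correlations are handed down too. We call this *joint passing*. Factorizing is a standard way to make inference cheaper [4, 17]. Here it has the opposite effect:

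- Under factorized passing, minimizing the global error is NP-complete at width two. It is NP-hard even to tell zero error from a constant error (Theorem 1). Width one is easy.
- Under factorized passing, with errors measured per variable, finding an equilibrium of local minimization to exponentially small tolerance is CLS-complete at constant width (Theorem 2). It is thus as hard as gradient descent on general, efficiently computable smooth functions.
- Under joint passing and at fixed width, both errors can be minimized in polynomial time, and the local errors control the global one (Theorem 3).

Section 2 gives definitions and earlier work. Section 3 treats the global error. Section 4 shows how a narrow hierarchy can compute a smooth function together with its gradient, and Section 5 applies this to local minimization. Section 6 collects the tractable cases, and Section 7 concludes.

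## 2 Preliminaries

A *hierarchy* of depth $L$ consists of sets of binary variables $\mathbf V_0,\dots,\mathbf V_L$, called *interfaces*, and of Bayesian networks $\mathcal B_1,\dots,\mathcal B_L$, called *levels*. Level $l$ has hypothesis variables $\mathbf V_{l-1}$ and prediction variables $\mathbf V_l$, and all its arcs run from the former to the latter. There are no intermediate variables. The *width* $w$ is the largest size of an interface. All entries of the conditional probability tables are rationals in $I=[0.01,0.99]$. Logarithms in error measures are natural.

Passing is factorized until Section 6. A *belief* $x_l$ assigns to each variable of $\mathbf V_l$ a probability in $I$ of being true. Level $l$ maps the belief $x_{l-1}$ to the vector $f_l(x_{l-1})$ of marginals of its prediction variables. Each component of $f_l$ is the multilinear function whose values at the corners of the unit cube are the entries of the corresponding table. We may therefore specify a level by giving multilinear functions with corner values in $I$.

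The last belief $x_L$ is fixed and is called the *observation*. Let $d(a\|b)$ be the relative entropy between two binary distributions. For vectors, let $d$ be the sum over the coordinates, which is the relative entropy between the two product distributions. The *global error* of a top-level belief and the *total local error* of a state $x=(x_0,\dots,x_{L-1})$ are

$$\Gamma(x_0)=d\big(f_L\circ\dots\circ f_1(x_0)\,\big\|\,x_L\big),\qquad E(x)=\sum_{l=1}^{L}d\big(f_l(x_{l-1})\,\big\|\,x_l\big).$$

In $E$, each level treats the belief of the level below as its observation, and compares it with the marginals that it hands down. A belief occurs in at most two consecutive terms, so revising it to lower $E$ is a local operation. If there is one observed variable, $\Gamma$ is the prediction error of [15] at the lowest level.

### 2.1 Computational Complexity

The class CLS [5] contains search problems that can be solved by continuous local search. Given a continuously differentiable function $\psi$ on a box, call $z$ a *$\zeta$-KKT point* if for each coordinate $i$:

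- $\partial_i\psi(z)\ge-\zeta$, unless $z_i$ is at its upper bound;
- $\partial_i\psi(z)\le\zeta$, unless $z_i$ is at its lower bound.

We use the following result of Fearnley, Goldberg, Hollender and Savani [8], who also proved that CLS = PPAD ∩ PLS.

**Fact.** *Finding a $\zeta$-KKT point is in CLS when $\psi$ and $\nabla\psi$ are given by well-behaved arithmetic circuits, and $\zeta$ and a Lipschitz constant $M$ for both are given in binary. The problem is CLS-hard on $[0,1]^2$, even under the promise that the gradient circuit and the Lipschitz constant are correct.*

A circuit is well-behaved if every path contains at most logarithmically many multiplications of non-constant values. Such circuits can be evaluated in polynomial time. Explicit polynomials of polynomially bounded degree can be written in this form.

### 2.2 Previous Work

The hardness results of [15], and their refinements by Donselaar [6] and by Kwisthout and van Rooij [16], concern one large level. They say nothing about our hierarchies, in which every level has bounded size. For continuous predictive coding networks, the decay of error signals with depth has been identified as a practical obstacle [10]. That analysis concerns a particular dynamics, whereas our lower bounds apply to all algorithms.

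The closest relative of Theorem 1 is the NP-hardness of deciding whether a univariate polynomial given by a straight-line program has a real root [19]. We have only two stored numbers and only stochastic multilinear operations.

CLS-hardness is known for functions given by general circuits [8], and for explicit polynomials of degree five [1] and two [9], with no bound on the treewidth of the interaction graph. Bounded treewidth allows even global polynomial optimization at inverse polynomial tolerance [3]. The function $E$ is a sum of explicit terms of bounded arity along a path. We know of no earlier CLS-hardness result for functions of this form.

Several ingredients are borrowed. Amplification by noisy majority and NAND gates goes back to von Neumann [18]; see also [7]. From the theory of neural networks we take bit extraction [2], the storage of registers in the nearly linear range of a nonlinearity [13], and partitions of unity over shifted grids [22]. Whittington and Bogacz [21] observed that weak errors in predictive coding propagate as in backpropagation. Section 5 needs a quantitative version of this for relative entropy, valid at every approximate equilibrium.

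## 3 Minimizing the Global Error

We extend belief revision from a level to a hierarchy as follows.

GLOBALREVISION
**Instance:** A hierarchy, an observation, a rational $q$, and an integer $k$ in unary, such that $\min\Gamma\le q$ or $\min\Gamma>q+2^{-k}$.
**Question:** Is there a top-level belief $x_0$ with $\Gamma(x_0)\le q$?

We reduce from the NP-complete problem PARTITION [12]. It asks whether given positive integers $a_1,\dots,a_n$ admit signs with $\sum\pm a_i=0$. The two variables of an interface will have almost equal probabilities. Their mean runs through a sequence of signs encoded in the top-level belief, while their difference accumulates the signed sum.

For an interface with probabilities $p_1,p_2$, put $c=5/8$ and

$$u=\tfrac12(p_1+p_2)-c,\qquad v=\tfrac12(p_1-p_2),\qquad Q=(p_1-c)(p_2-c)=u^2-v^2 .$$

Affine combinations of $u,v,Q$ are multilinear in $p_1,p_2$. We specify a level by the new values $u',v'$, so that its predictions are $c+u'\pm v'$.

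We always take $v'=\gamma v+\eta u$ with $|\gamma|\le1/50$ and $|\eta|\le1/100$. Then $|v'|\le1/50$ at the corners. For $u'$ we take either an affine combination whose coefficients have total absolute value at most $1/3$, or the *amplifier*

$$u'=-\tfrac{35}{32}u-\tfrac78Q,\qquad\text{that is,}\qquad c+u'=\tfrac{495}{512}-\tfrac78p_1p_2 .$$

In both cases all table entries lie in $I$.

When $v=0$, the amplifier acts as $A(u)=-u(\frac{35}{32}+\frac78u)$. This map is decreasing on the whole range $[-5/8,3/8]$ of $u$, and $|A(u)|\ge1.05|u|$ for $|u|\le1/20$. Put $s=1/40$. For $0<\theta<2s$, let $j(\theta)=O(\log(1/\theta))$ be the least even integer with $1.05^{j(\theta)}\theta\ge2s$. Then

$$u\ge\theta\ \Rightarrow\ A^{j(\theta)}(u)\ge2s,\qquad u\le-\theta\ \Rightarrow\ A^{j(\theta)}(u)\le-2s. \tag{1}$$

Let $\mu=1/(4\sum a_i)$ and $Y=40\sum a_i$. The hierarchy has four parts.

1. The top interface is a single variable with probability $p$. The first level sets $u=(p-\frac12)/4$ and $v=0$.
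2. For $i=1,\dots,n$ there is a *folding* level $u'=(Q-s^2)/4$, followed by $j(\mu s^2/4)$ amplifiers. After these $n$ rounds comes one level $u'=Q/4$. Number the levels of this part $t=1,\dots,T$, and let $\omega=10^{-4}2^{-T}Y^{-2}$. Level $t$ sets $v'=v/50+\eta_tu$, where $\eta_t=\omega50^{-t}a_i/s$ at the $i$-th folding level and $\eta_t=0$ elsewhere.
3. Let $\vartheta=\omega50^{-T}/4$. One level sets $(u',v')=(v/4,\ \vartheta^2u/s^2)$. The next sets $(u',v')=\big((Q+v-\vartheta^2/4)/8,\ 0\big)$.
4. There follow $j(\vartheta^2/64)$ amplifiers with $v'=0$. The last of them keeps only one prediction variable, whose observed probability is $c$.

The construction takes polynomial time.

**Theorem 1.** *Under factorized passing, GLOBALREVISION is NP-complete for every fixed width $w\ge2$. At width two, with one top-level hypothesis and one observed variable, it is NP-hard to distinguish $\min\Gamma=0$ from $\min\Gamma\ge1/200$.*

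*Proof.* Each $f_l$ is $w$-Lipschitz in the maximum norm, and $d$ is Lipschitz on $I^2$. It therefore suffices to guess $x_0$ to $O(k+L)$ bits and to propagate it with that precision. This proves membership in NP.

For hardness, we first analyze an ideal run of part 2 in which $v$ is held at zero. Let $\bar u_{i-1}$ be the value entering round $i$, and let $\bar u_i=R(\bar u_{i-1})$ be the value leaving it. Part 2 then ends with $\bar u_n^2/4$. Define

$$W_\pm=\pm[s(1-\mu),\,s(1+\mu)],\qquad \bar y=\sum_{i=1}^n a_i\bar u_{i-1}/s,\qquad \bar Z=\bar y^2+\frac{\bar u_n^2}{4s^2}-\frac14 .$$

If $\big||u|-s\big|\ge\mu s$, then $|u^2-s^2|\ge\mu s^2$. By (1), $R(u)$ then has the sign of $u^2-s^2$, and $|R(u)|\ge2s$. This has two consequences.

First, once a run leaves $W_+\cup W_-$ it never returns. If any of $\bar u_0,\dots,\bar u_{n-1}$ lies outside this set, then $|\bar u_n|\ge2s$ and $\bar Z\ge3/4$. This happens, for example, when $p=1/2$.

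Second, $R$ is at most $-2s$ at the inner endpoint of each interval $W_\pm$ and at least $2s$ at its outer endpoint. So $R(W_\pm)\supseteq[-2s,2s]$. Choosing preimages backwards from $\bar u_n=0$, we find for every sequence of signs a run that visits the corresponding intervals and ends at $0$. Its starting point comes from some $p\in I$.

A run that stays in $W_+\cup W_-$ has $\bar y$ within $1/4$ of the corresponding integer $\sum\pm a_i$. Hence on a yes-instance some $p$ gives $\bar Z\le\frac1{16}-\frac14=-\frac3{16}$. On a no-instance every $p$ gives $\bar Z\ge\frac9{16}-\frac14=\frac5{16}$.

We now compare with the actual run. After level $t$ of part 2 we have $v=\omega50^{-t}y_t$, where $y_t$ is the sum of the terms $a_iu/s$ collected so far. Thus $|y_t|\le Y$ and $|v|\le\omega Y$. Each level changes $u$ by a 2-Lipschitz function of $u$, plus a term of size at most $v^2$. So throughout part 2, $u$ differs from its ideal value by at most $e=2^T\omega^2Y^2$, and $|y_T-\bar y|\le Ye$.

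Let $u_T$ be the value of $u$ at the end of part 2. Part 3 ends with $v=0$ and $u=\vartheta^2Z/8$, where

$$Z=y_T^2+\frac{u_T}{s^2}-\frac14-\frac{\vartheta^2u_T^2}{s^4},\qquad |Z-\bar Z|\le2Y^2e+\frac e{s^2}+\frac{\vartheta^2}{s^4}<\frac1{16}.$$

In each of the cases above, $Z$ therefore has the sign of $\bar Z$ and $|Z|\ge1/8$. By (1), the final prediction is at least $c+1/20$ if $Z$ is positive, and at most $c-1/20$ if $Z$ is negative.

On a no-instance every prediction is at least $c+1/20$, and Pinsker's inequality gives $\Gamma\ge1/200$. On a yes-instance both signs occur. By continuity some $p$ then yields the prediction $c$, and $\Gamma=0$. □

## 4 Computing with Narrow Hierarchies

To treat local minimization we must control derivatives as well as values. In this section and the next, we describe a probability $p$ by its *bias* $2p-1$, and keep the notation $x_l,f_l,d$. Beliefs then range over $X=[-0.98,0.98]$. Norms are maximum norms and the operator norms they induce.

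### 4.1 From Programs to Hierarchies

A *program* acts on real registers $z_1,\dots,z_r$ by a sequence of instructions of two kinds:

$$z_i\leftarrow\alpha z_j+\beta z_m+\gamma\quad(\alpha,\beta,\gamma\text{ rational}),\qquad z_i\leftarrow(z_i)_+^2,$$

where $z_+=\max(z,0)$. Two registers initially hold the input and the others hold zero. One register holds the output. Every program computes a continuously differentiable function.

We store a number in a *slot* of three variables with identical tables, and hence equal biases. The noisy majority gate $\frac4{11}(b_1+b_2+b_3-b_1b_2b_3)$ has corner values $\pm8/11$. On a slot it acts as

$$S(b)=\tfrac4{11}(3b-b^3),\qquad S'(b)=\rho(1-b^2),\qquad\rho=\tfrac{12}{11}.$$

The $j$-th iterate $S_j$ is odd. It is increasing and concave on $[0,1]$, and it fixes $1/2$.

**Lemma 1.** *Let $0<\theta\le1/2$.*

*(a) If $|b|\le\theta\rho^{-j}$, then $(1-6\theta^2)\rho^j\le S_j'(b)\le\rho^j$.*

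*(b) For some $j=O(\log(1/\theta))$ we have $S_j(\theta)\ge(1-\theta)/2$.*

*Proof.* We have $|S_i(b)|\le\rho^i|b|$ and $S_j'(b)=\rho^j\prod_{i<j}(1-S_i(b)^2)$. Part (a) follows because $\sum_{m\ge1}\rho^{-2m}<6$. For (b), concavity gives $S(b)\ge\frac{47}{44}b$ on $[0,\frac14]$, and $\frac12-S(b)\le\frac{41}{44}(\frac12-b)$ on $[\frac14,\frac12]$. □

Identify $x\in X^2$ with $z(x)\in[0,1]^2$ by $z_i=(1+x_i/0.98)/2$.

**Lemma 2.** *Let a program with $r$ registers compute $F$ on $[0,1]^2$. Let the integer $B\ge2$ bound its coefficients and all register contents on these inputs, and let $0<\eta<1$. In time polynomial in the size of the program and in $\log(B/\eta)$, one can construct a rational $\varepsilon>0$ and a hierarchy of width $3r+3$ with the following properties.*

- *It has two top-level variables and one bottom variable.*
- *Each variable has at most three parents, and all predicted biases lie in $[-3/4,3/4]$.*
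- *The composition of its levels is $x\mapsto\varepsilon\tilde F(z(x))$, where $\|\nabla\tilde F-\nabla F\|\le\eta$ on $[0,1]^2$.*

*Proof.* We use one slot per register and a spare slot. A register is held *at scale* $\varepsilon$ if its slot has bias $\varepsilon z_i$. We fix $\varepsilon\le1/(16B^2)$ at the end. The first level loads the input at scale $\varepsilon$. Each instruction $\Phi$ then becomes a block of $O(\log(1/\varepsilon))$ levels, which we analyze on the cube $\|z\|\le2B$. All gates below have corner values in $[-3/4,3/4]$.

*Affine instructions.* One level applies $(\alpha b_j+\beta b_m+\gamma\varepsilon)/(4B)$ to the relevant biases and divides the other biases by $4B$. It holds $\Phi(z)$ exactly, at scale $\varepsilon/(4B)$.

*Squaring instructions.* Put $\theta=\varepsilon^3$ and take $j$ from Lemma 1(b). For $j$ levels we halve all register slots, while computing $b^*=S_j(\varepsilon z_i)$ in the spare slot. The registers are now at scale $\varepsilon'=2^{-j}\varepsilon$. The next level applies $\frac14bb'(\frac12+b^*)$ to two variables $b,b'$ of slot $i$ and one spare variable. It multiplies the other register slots by $\varepsilon'/4$. At scale $\varepsilon'^2/4$, register $i$ now holds

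$$z_i^2\big(\tfrac12+S_j(\varepsilon z_i)\big)=(z_i)_+^2+\Delta(z_i),\qquad \Delta(t)=t^2\big(S_j(\varepsilon t)-\tfrac12\operatorname{sgn}t\big).$$

The function $\Delta$ is odd. For $t>0$ and $b=\varepsilon t$,

$$\Delta'(t)=2t\big(S_j(b)-\tfrac12\big)+t\,bS_j'(b).$$

If $b\le2\theta$, concavity gives $bS_j'(b)\le S_j(b)\le\frac12$, so $|\Delta'(t)|\le2t\le4\varepsilon^2$. If $b>2\theta$, then $\frac12-S_j(b)\le\theta/2$ and $bS_j'(b)\le2(S_j(b)-S_j(b/2))\le\theta$, so $|\Delta'(t)|\le2t\theta\le4\varepsilon^2$. Thus $|\Delta'|\le4\varepsilon^2$ and $|\Delta|\le8B\varepsilon^2$.

*Restoring the scale.* In both cases the registers hold values of size at most $8B^2$, at a known scale $\varepsilon''\ge\varepsilon^{O(1)}$. Take the least $j'$ with $\varepsilon\rho^{-j'}\le\varepsilon''/2$. One linear level reduces the scale to $\varepsilon\rho^{-j'}$, and $j'$ majority levels follow. At scale $\varepsilon$, a value $t$ has become

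$$N(t)=S_{j'}(\varepsilon\rho^{-j'}t)/\varepsilon .$$

By Lemma 1(a), $|N'-1|\le6(8B^2\varepsilon)^2$ on $[-8B^2,8B^2]$, and $N(0)=0$. Hence the whole block differs from $\Phi$ by at most $\delta=B^{O(1)}\varepsilon^2$, both in value and in Jacobian.

*Composition.* Let there be $T$ instructions. On the cube, their Jacobians are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, for some $\Lambda=B^{O(1)}$. By induction, after $t$ blocks the simulated registers are within $(2\Lambda)^t\delta$ of the true ones. For small $\varepsilon$ they therefore stay in the cube. Corresponding Jacobians along the two runs differ by at most $(2\Lambda)^{T+1}\delta$, and have norm at most $2\Lambda$. Their products differ by at most $T(2\Lambda)^{2T}\delta$. This is at most $\eta/2$ for a suitable $\varepsilon=\eta B^{-O(T)}$.

Finally, the last level keeps only one variable of the output slot. □

### 4.2 A Program for a Smooth Function

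**Lemma 3.** *There is an absolute constant $r$ with the following property. Let $\psi$ be a function on $[0,1]^2$ with an $M$-Lipschitz gradient, $M\ge1$, given by well-behaved circuits for $\psi$ and $\nabla\psi$. Let $0<\eta<1$. In time polynomial in the size of the circuits and in $\log(M/\eta)$, one can construct a program with $r$ registers and a bound $B$ as in Lemma 2, such that the computed function satisfies $\|\nabla F-\nabla\psi\|\le\eta$ on $[0,1]^2$.*

*Proof.* Programs can square, since $t^2=t_+^2+(-t)_+^2$, and hence they can multiply. They can also compute the ramp

$$\sigma(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2 .$$

It equals $0$ for $t\le0$ and $1$ for $t\ge1$. It satisfies $0\le\sigma'\le2$ and $\sigma(1-t)=1-\sigma(t)$.

*Reading bits.* Suppose $t$ is within $3/8$ of an integer $N\in[0,2^m)$. For $j=m-1,\dots,0$, execute

$$b\leftarrow\sigma\big(4(t-2^j)+\tfrac52\big),\qquad t\leftarrow t-2^jb .$$

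The successive values of $b$ are exactly the bits of $N$. Each can be added, with any weight, to another register.

*Boolean circuits.* We keep the wires evaluated so far as the bits of one integer register. To evaluate a NAND gate, we read its inputs $b,b'$ from copies of that register. We then add $2^i\sigma(2-b-b')$ to the register, where $i$ is the index of the output wire. A constant number of registers thus suffices for any Boolean circuit.

*Masks.* We need the function

$$\chi(t)=1-\sigma\big(4\operatorname{dist}(t,\mathbb Z)-\tfrac12\big)\qquad\text{on }[0,2^n].$$

Let $\varphi(t)=t\,(2\sigma(4t+\frac12)-1)$. This equals $|t|$ for $|t|\ge1/8$, and lies in $[0,|t|]$ otherwise. Execute $t\leftarrow\varphi(t-2^j)$ for $j=n-1,\dots,0$. This brings $t$ into $[0,1]$. If the distance from $t$ to $\mathbb Z$ is at least $1/8$, it is preserved. Otherwise it stays at most $1/8$. The value of $\chi$ is therefore $1-\sigma(4t-\frac12)+\sigma(4t-\frac52)$, evaluated at the final $t$.

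Put $\chi_0=\chi$ and $\chi_1=1-\chi$. For $\nu\in\{0,1\}$ we have $|\chi_\nu'|\le8$, and $\chi_\nu'=0$ wherever $\chi_\nu=0$. If $\chi_\nu(t)>0$, then $t-\nu/2$ is at distance less than $3/8$ from an integer $N$ with $N+\nu/2\in[0,2^n]$.

*Assembly.* Let $h=2^{-n}$. For each $\nu\in\{0,1\}^2$ in turn, the program does the following.

1. It computes the weight $m_\nu(z)=\chi_{\nu_1}(z_1/h)\,\chi_{\nu_2}(z_2/h)$.
2. It reads integers $N_i$ from $z_i/h-\nu_i/2$, for $i=1,2$.
3. It runs a Boolean circuit that computes, to within $h^2$, the three coefficients of the tangent plane of $\psi$ at $h(N+\nu/2)$.
4. It evaluates this plane at $z$, obtaining $P_\nu(z)$, and adds $m_\nu(z)P_\nu(z)$ to the output.

Since $\sum_\nu m_\nu=1$,

$$\nabla F-\nabla\psi=\sum_\nu\Big(m_\nu(\nabla P_\nu-\nabla\psi)+(P_\nu-\psi)\nabla m_\nu\Big).$$

If $m_\nu(z)=0$, then $\nabla m_\nu(z)=0$. The term vanishes, although the bits read may be meaningless. If $m_\nu(z)>0$, the bits are correct and constant near $z$. Then $|P_\nu-\psi|=O(Mh^2)$ and $\|\nabla P_\nu-\nabla\psi\|=O(Mh)$, while $\|\nabla m_\nu\|\le8/h$. The sum is $O(Mh)$, so $n=O(\log(2M/\eta))$ suffices.

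It remains to bound the registers, including on inputs where some bits are meaningless. Every value of $\sigma$ lies in $[0,1]$. In the bit routines, each register is an affine combination of the input and of polynomially many such values, with coefficients of polynomial bit length. The mask routine never increases the absolute value of the argument of $\varphi$. Only a bounded number of further multiplications is applied to any of these quantities. Hence $\log B$ is polynomially bounded. □

## 5 Minimizing Local Errors

Theorem 1 rules out efficient global minimization unless P = NP. A proponent of HPC might settle for whatever state local minimization reaches. We formalize this with a weak requirement.

LOCALEQUILIBRIUM
**Instance:** A hierarchy, an observation, and an integer $k$ in unary.
**Output:** A state in which no change to the belief about a single variable lowers $E$ by more than $2^{-k}$.

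Hardness for this problem carries over to the stronger requirement that no level can gain more than $2^{-k}$ by revising all its beliefs at once.

We reduce from the problem in the Fact, with data $\psi,M,\zeta$, where we may assume $M\ge1>\zeta$. Apply Lemmas 3 and 2 with $\eta=\zeta/4$. This gives levels $f_1,\dots,f_K$ whose composition is

$$G(x_0)=\varepsilon\tilde F(z(x_0)),\qquad\|\nabla\tilde F-\nabla\psi\|\le\zeta/2 .$$

Append one level $f_{K+1}(x_K)=\tau x_K$, and let the observed bias be $x_{K+1}=-1/2$. Set $2^{-k}=\tau^4$. Here $\tau\le1/100$ is a power of two, chosen after $K$ and $\varepsilon$. The last level exerts a weak pull on $x_K$. We show that at every equilibrium this pull reaches the top as a positive multiple of $\nabla G$, up to a negligible error.

**Theorem 2.** *There is a constant $w_0$ such that, under factorized passing, LOCALEQUILIBRIUM is CLS-complete for every fixed width $w\ge w_0$. Hardness holds with two top-level hypotheses, one observed variable, and at most three parents per variable.*

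*Proof.* Constants in $O(\cdot)$ depend only on the width.

For membership, note that $E$ is convex in each single coordinate. Indeed, $d$ is convex in each argument and the $f_l$ are multilinear. A $2^{-k-2}$-KKT point of $E$ is therefore a solution. All logarithms in $E$ have arguments in $I$. Replacing them by Taylor polynomials of degree $O(k)$ changes each partial derivative by at most $2^{-k-3}$. Every term involves at most $w+1$ variables, so the result is an explicit polynomial of polynomial size. By the Fact, finding a $2^{-k-3}$-KKT point of this polynomial is in CLS.

For hardness, let $x$ be any solution of the constructed instance. The second derivative of $E$ in each coordinate is $O(1)$. Comparing $x$ with a step of length $\tau^2$ gives, for each coordinate,

$$\begin{aligned}\partial E&\ge-O(\tau^2)&&\text{if the coordinate can be raised by }\tau^2,\\ \partial E&\le O(\tau^2)&&\text{if it can be lowered by }\tau^2 .\end{aligned}\tag{2}$$

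In terms of biases,

$$\partial_ad(a\|b)=\operatorname{artanh}a-\operatorname{artanh}b,\qquad\partial_bd(a\|b)=\frac{b-a}{1-b^2}.$$

Let $a_l=f_l(x_{l-1})$, and let $J_l$ be the Jacobian of $f_l$ at $x_{l-1}$. Define, coordinatewise,

$$e_l=\operatorname{artanh}a_l-\operatorname{artanh}x_l,\qquad o_l=\frac{x_l-a_l}{1-x_l^2}.$$

Then

$$\nabla_{x_0}E=J_1^{\top}e_1,\qquad\nabla_{x_l}E=o_l+J_{l+1}^{\top}e_{l+1}\quad(1\le l\le K). \tag{3}$$

By the mean value theorem, each coordinate satisfies $x_l-a_l=-(1-\xi^2)e_l$ for some $\xi$ between $x_l$ and $a_l$. Hence $\|e_l\|$, $\|o_l\|$ and $\|x_l-a_l\|$ agree up to constant factors, and

$$o_l=-e_l+O(\|e_l\|^2). \tag{4}$$

The last level contributes the scalar

$$\lambda=J_{K+1}^\top e_{K+1}=\tau\big(\operatorname{artanh}(\tau x_K)+\operatorname{artanh}\tfrac12\big)\in[\tau/2,\tau].$$

*The errors above the last level are small.* Let $1\le l\le K$. If a coordinate of $x_l$ exceeds its prediction, it is above $-3/4$ and can be lowered. By (2) and (3), the corresponding positive entry of $o_l$ is at most $O(\tau^2)+\|J_{l+1}^\top e_{l+1}\|$. A coordinate below its prediction is handled symmetrically. Thus

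$$\|e_l\|=O\big(\tau^2+\|J_{l+1}^\top e_{l+1}\|\big).$$

The Jacobians are $O(1)$, so downward induction gives

$$\|e_l\|\le2^{O(K)}\tau,\qquad\|x_l-a_l\|\le2^{O(K)}\tau\qquad(1\le l\le K). \tag{5}$$

*The errors propagate linearly.* For small $\tau$, (5) places every coordinate of $x_1,\dots,x_K$ in $[-0.9,0.9]$. Both parts of (2) then apply, so $\|\nabla_{x_l}E\|=O(\tau^2)$. Together with (3), (4) and (5), this gives

$$\|e_l-J_{l+1}^\top e_{l+1}\|\le2^{O(K)}\tau^2 .$$

Substituting repeatedly, we obtain

$$\|\nabla_{x_0}E-\lambda J_1^\top\cdots J_K^\top\|\le2^{O(K)}\tau^2 .$$

*The Jacobians are nearly those of $G$.* Let $x_l^*=f_l\circ\dots\circ f_1(x_0)$. By (5) and forward induction, $\|x_l-x_l^*\|\le2^{O(K)}\tau$. The Jacobians of the levels are $O(1)$-Lipschitz. By the chain rule, $J_1^\top\cdots J_K^\top$ is therefore within $2^{O(K)}\tau$ of $\nabla G(x_0)$. With $z=z(x_0)$, we conclude that

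$$\Big\|\nabla_{x_0}E-\frac{\lambda\varepsilon}{1.96}\nabla\tilde F(z)\Big\|\le2^{O(K)}\tau^2. \tag{6}$$

*Recovering a KKT point.* Combine (6) with (2) at the top level, and use $\lambda\ge\tau/2$. If $z_i\le1-\tau^2$, then $\partial_i\tilde F(z)\ge-2^{O(K)}\tau/\varepsilon$. If $z_i\ge\tau^2$, then $\partial_i\tilde F(z)\le2^{O(K)}\tau/\varepsilon$.

Choose $\tau=2^{-CK}\varepsilon\zeta/M$, rounded down to a power of two, for a sufficiently large constant $C$. Then $k$ is polynomially bounded, the smallness assumptions above hold, and the last two bounds are at most $\zeta/4$ in absolute value. Move each coordinate of $z$ that lies within $\tau^2$ of $0$ or $1$ to that endpoint. This changes $\nabla\psi$ by at most $\zeta/4$. Since $\|\nabla\tilde F-\nabla\psi\|\le\zeta/2$, the resulting point is a $\zeta$-KKT point of $\psi$.

The width is at most $w_0=3r+3$, with $r$ from Lemma 3. □

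## 6 Tractable Cases

The width in Theorem 1 is optimal. At width one every $f_l$ is affine, and so is their composition. The best top-level belief brings the prediction as close as possible to the observation, and is found by solving one linear equation.

The small tolerance in Theorem 2 is needed too. At fixed width, $E=O(L)$, and $E$ is $O(1)$-Lipschitz in each coordinate. Restrict beliefs to a grid of mesh $\Theta(\delta)$, and repeatedly make a single-variable move that gains at least about $\delta/2$. After $O(L/\delta)$ moves, no change to a single belief gains more than $\delta$.

Small local errors, however, need not mean a small global error. Let the first level predict bias $-\theta$ for one slot, whatever the hypothesis. Follow it by $j=O(\log(1/\theta))$ majority levels as in Lemma 1(b), ending in one variable with observed bias $1/2$. Consider the state that believes $+\theta$ at the first slot and follows the predictions thereafter. It has $E=O(\theta^2)=2^{-\Omega(L)}$. Yet the end-to-end prediction always has negative bias, so $\Gamma>1/8$ for every top-level belief.

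These phenomena disappear under joint passing. A belief is now an arbitrary distribution $\pi_l$ on the joint values of $\mathbf V_l$, and $\pi_L$ is the observed product distribution. Level $l$ is a stochastic matrix $W_l$. With $D$ denoting relative entropy, the two errors become

$$\Gamma(\pi_0)=D(\pi_0W_1\cdots W_L\,\|\,\pi_L),\qquad E(\pi)=\sum_{l=1}^LD(\pi_{l-1}W_l\,\|\,\pi_l).$$

The following theorem uses only standard convexity arguments.

**Theorem 3.** *Fix the width $w$ and assume joint passing.*

*(a) Both $\Gamma$ and $E$ can be minimized to within $2^{-k}$ in time polynomial in $k$ and the size of the instance.*

*(b) A state with finite $E$ in which no level can lower $E$ is a global minimizer of $E$.*

*(c) Every minimizer $\pi$ of $E$ satisfies $\Gamma(\pi_0)\le2\cdot100^w\,L\cdot\min\Gamma$.*

*Proof.* Relative entropy is jointly convex, so $\Gamma$ and $E$ are convex. All entries of the $W_l$ and of $\pi_L$ are at least $100^{-w}$.

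For (a), mix every belief with the uniform distribution, with weight $t$. By convexity this raises $E$ by $O(tL)$ and $\Gamma$ by $O(t)$. We may thus restrict all probabilities to be at least $2^{-w}t$, with $t=\Theta(2^{-k}/L)$. On this polytope both functions have Lipschitz constants of polynomial bit length, and can be evaluated to any precision. The ellipsoid method applies [11].

For (b), finiteness of $E$ forces $\pi_1,\dots,\pi_{L-1}$ to be positive, so $E$ is differentiable at $\pi$. The first-order optimality conditions for the separate beliefs add up to the condition for the product of simplices. By convexity, that condition is sufficient.

For (c), stochastic matrices do not increase the $\ell_1$-distance between distributions. By the inequalities of Pinsker and Cauchy–Schwarz,

$$\|\pi_0W_1\cdots W_L-\pi_L\|_1\le\sum_l\|\pi_{l-1}W_l-\pi_l\|_1\le\sqrt{2L\,E(\pi)} .$$

Bounding relative entropy by the $\chi^2$-divergence gives $\Gamma(\pi_0)\le2\cdot100^wL\,E(\pi)$. Finally, $\min E\le\min\Gamma$, because the intermediate beliefs can be set equal to the predictions. □

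## 7 Conclusion

Keeping every level small does not make Hierarchical Predictive Coding tractable. When levels hand down marginals, global error minimization is NP-complete at width two. At a larger constant width, reaching a precise equilibrium of the per-variable errors is CLS-complete. When levels of fixed width hand down joint distributions, both errors can be minimized efficiently, and the assumption that local minimization reduces the global error holds up to a factor linear in the depth. For narrow hierarchies, the validity of that assumption thus depends on whether correlations are retained between levels.

Three questions remain open. We have not determined the least width at which LOCALEQUILIBRIUM is hard. Our reductions use table entries with polynomially many bits, and we do not know whether width two remains hard with a fixed finite set of tables. Finally, Theorem 2 measures errors per variable. It does not cover the mixed model that hands down marginals but also charges each level for the correlations in its prediction.
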